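# Monotone Evolvability of Every Class Learnable from Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In Valiant's model of evolvability, a hypothesis improves through random mutation and selection alone. An evolution algorithm is *monotone* if its risk does not go up, wherever it is started. Feldman proved that statistical query (SQ) learnability implies monotone evolvability for a fixed distribution and the quadratic loss. He asked whether this extends to distribution-independent evolution and to other losses. We answer both parts positively in his model, which allows randomized hypotheses and any inverse-polynomial selection tolerance. Every class that is efficiently SQ learnable over a family of distributions is monotonically evolvable over that family in polynomial time, under every power loss of exponent greater than one. With high probability the risk changes at most twice in the whole run. The proof uses mutations that leave the risk exactly unchanged for every target and distribution, but whose chance of being selected reveals the answer to a statistical query.

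## 1 Introduction

Valiant [1] modeled evolution as a restricted form of learning. An evolution algorithm never sees an example. It proposes random mutations of its current hypothesis, and selection keeps one of them according to their empirical performance. The algorithm must converge from *every* starting representation, since an organism cannot be reset when its environment changes. Despite these restrictions, Feldman [2, 3] showed that under the quadratic loss evolution can simulate any algorithm in Kearns' SQ model [7].

The simulation lets the risk increase. It obtains information by accepting beneficial mutations, and it gives those gains back whenever it restarts the learner. Restarts are needed because the initial representation may contain an arbitrary, false record of past answers. An algorithm that avoids such losses is called *monotone*. It can adapt to a new environment without first becoming worse in it.

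Much less is known about monotone evolution. The one general result is due to Feldman [4, Theorem 5.5] and requires a fixed distribution and the quadratic loss. Its mutations are computed using that distribution. When the distribution is unknown, the results for Boolean targets concern particular classes: singletons [3], conjunctions [4], and halfspaces with an inverse-polynomial margin [5]. Feldman [4, Section 6] singled out the following question:

> *Does SQ learnability imply monotone evolvability in the distribution-independent setting, and for losses other than the quadratic loss?*

**Contributions.** We turn any efficient SQ learner, for any family of distributions, into a polynomial-time monotone evolution algorithm for the same family (Theorem 9). The family may consist of all distributions. The result covers convex losses that are flat at zero, including $|y-a|^q$ for every $q>1$. One example per fitness evaluation is enough, and for the quadratic loss any polynomial number of examples may be prescribed. With probability $1-\varepsilon$, the risk is constant apart from at most two downward jumps and ends below $\varepsilon$.

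We work in the model of [5, Section 2.4] and rely on two freedoms that it grants. Hypotheses with values in $[-1,1]$ may be randomized, and the selection tolerance may be any inverse polynomial. Our tolerance is smaller than the sampling noise, which is essential to the construction.

**Approach Overview.** The risk is the mean of the loss, whereas selection compares realized losses. We use the difference between the two to obtain information at no cost in risk.

Consider the quadratic loss, with one example per evaluation, and a parent that occasionally outputs $0$. Let a mutant occasionally output a small $\eta>0$ in place of $0$. On a positive example this output beats the parent's $0$. On a negative example it does not, but neither would $0$. The change in expected loss is only $O(\eta)$. It can be cancelled *exactly, for both labels*, by moving $O(\eta)$ probability among the outputs $-1,0,1$, and this has little effect on selection. By choosing where to apply the change and its mirror image, we make the mutant's chance of selection encode any statistical query.

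An entire SQ learner can therefore be run at constant risk. Two more queries determine whether its output improves on the current hypothesis, and only then is a switch proposed. The arbitrary start causes two further difficulties. Its memory may falsely certify a bad hypothesis, which we handle by making switches rare. It may also have too little randomness to carry a signal. We then add randomness through a mutation that lowers the risk unless the error is tiny, and that is unlikely to be selected when the error is tiny.

**Related Works.** Michael [8] evolved decision lists monotonically under the uniform distribution, and P. Valiant [9] treated real-valued linear targets. Kanade, Valiant and Vaughan [6] showed that algorithms in the Boolean model can be made *quasi*-monotone, meaning that the risk may exceed its initial value by $\varepsilon$. Our result allows no increase.

We use several existing ideas. Storing a learner's state in the representation, and using rare mutations that survive only when beneficial, come from Feldman's simulation [2]. Replacing a hypothesis only after a statistical test certifies an improvement is the device behind the monotone wrappers of Viering, Mey and Loog [10] and Mhammedi [11]. Those wrappers see the data and choose their own initial state, and neither is possible here. In population genetics, it is classical that selection can distinguish types of equal mean fitness [12]. To our knowledge, this effect has not previously been used to simulate statistical queries.

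**Outline.** Section 2 defines the model. Section 3 constructs the risk-preserving mutations, and Section 4 gives the algorithm and its guarantee. Section 5 discusses the scope of the result. Appendix A contains technical lemmas, and Appendices B and C contain the remaining proofs.

## 2 Preliminaries

**Setting and Notation.** Let $\mathcal C$ be a class of functions from $\mathcal X=\{0,1\}^n$ to $\{-1,1\}$, and let $\mathcal D$ be a family of distributions on $\mathcal X$. A hypothesis $h$ maps each $x$ to a random value in $[-1,1]$, using fresh coins at each evaluation. For a target $f\in\mathcal C$ and $D\in\mathcal D$, its risk is
$$L(h):=\mathbf E\big[\ell(|f(x)-h(x)|)\big],\qquad x\sim D .$$
The *performance* of [5] is $1-L(h)$.

**Assumption 1 (Loss).** The function $\ell:[0,2]\to[0,2]$ is convex and computable in polynomial time. It satisfies $\ell(0)=0$, $\ell(2)=2$ and $m:=\ell(1)>0$. Moreover, $\ell(u)\le c_1u^{1+c_2}$ for constants $c_1,c_2>0$.

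Examples are $\ell(u)=2^{1-q}u^q$ for rational (or efficiently computable) $q>1$, and the normalized Huber and log-cosh losses.

An *evolution algorithm* is a pair $(R,M)$. Here $R$ is a set of representations of hypotheses and does not depend on the accuracy $\varepsilon$. The *mutator* $M$ is a randomized polynomial-time algorithm that maps $(r,\varepsilon)$, with $r\in R$, to an element of $R$. We write $S(r)$ for the total loss of $r$ on $s$ fresh examples.

**Definition 1 (Selection [5]).** Fix a tolerance $t>0$, a pool size $p$ and a sample size $s$. A generation starting from $r$ draws a pool of $p$ independent outputs of $M(r,\varepsilon)$. It evaluates $S$ once for each distinct representation among $r$ and the pool. An entry $r'$ is *beneficial* if $S(r')\le S(r)-st$, and *neutral* if $|S(r')-S(r)|<st$. The successor of $r$ is a uniformly random beneficial entry, counted with multiplicity. If there is none, it is a uniformly random neutral entry. If there is neither, the run fails.

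**Definition 2 (Monotone Evolvability).** The class $\mathcal C$ is *monotonically evolvable* over $\mathcal D$ if there are an algorithm $(R,M)$ and parameters $1/t,p,s,g$, polynomially bounded in $n$ and $1/\varepsilon$, such that the following holds. For all $f\in\mathcal C$, $D\in\mathcal D$, $\varepsilon>0$ and $r_0\in R$, with probability at least $1-\varepsilon$, the run does not fail and
$$L(r_0)\ge L(r_1)\ge\dots\ge L(r_g),\qquad L(r_g)<\varepsilon. \tag{1}$$

The definition in [5] only compares each $L(r_i)$ with $L(r_0)$, so it is implied by (1).

**Definition 3 (SQ Learning [7]).** A *query* is a circuit $\chi:\mathcal X\times\{-1,1\}\to\{0,1\}$. Its value is $\bar\chi:=\mathbf E_D[\chi(x,f(x))]$. The class $\mathcal C$ is *efficiently SQ learnable* over $\mathcal D$ if a polynomial-time algorithm, given answers to its queries within an inverse-polynomial tolerance, outputs with probability at least $2/3$ a Boolean circuit of error at most $\varepsilon$. This must hold for all $f\in\mathcal C$ and $D\in\mathcal D$.

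Definition 2 lets us choose $s$. We prove the result for each of the following choices.

**Assumption 2 (Sample Size).** Either $s=1$, or $\ell$ is a polynomial with rational coefficients and $s$ is any polynomial in $n$ and $1/\varepsilon$.

**Additional useful definitions.** A representation $c\ne r$ *beats* $r$ if $S(c)\le S(r)-st$ in independent evaluations. We write $[a]$ for the point mass at $a$, and $\|v\|$ for the total variation norm of a signed measure $v$. We write $\lfloor z\rfloor_2$ for the largest power of two not exceeding $z$. By rounding down, we may assume that $\varepsilon\le 1/2$ is a power of two.

Fix an SQ learner $\mathsf B$, run with error parameter $\varepsilon/16$. By clocking and padding, we may assume that it makes exactly $Q$ queries and returns a Boolean circuit whatever answers it receives. We take its tolerance $\tau$ to be at most $\varepsilon/32$.

Choose a power of two $\sigma_*\le\varepsilon/32$ such that
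$$s(\theta_*+6\sigma_*^2)\le 2^{-17}\varepsilon^3,\qquad\text{where}\quad \theta_*:=\frac{2(\ell(\sigma_*)+12\sigma_*^2)}{m\sigma_*}. \tag{2}$$
By Assumption 1, $\theta_*=O(\sigma_*^{\min(c_2,1)})$, so an inverse-polynomial choice exists.

Let $\Gamma:=m/2$ if $s=1$. Otherwise let $\Gamma:=\sigma_*^d/q_0$, where $d$ is the degree of $\ell$ and $q_0$ is a common denominator of its coefficients. We have $m<1$ (Lemma 12). Put $K:=\lceil 12/(1-m)\rceil$ and
$$\beta:=\Big\lfloor\frac{\sigma_*^2}{16s^5}\Big\rfloor_2,\qquad \eta:=\Big\lfloor\min\Big\{\frac\Gamma8,\frac{\tau\beta}{400K^2}\Big\}\Big\rfloor_2,\qquad \kappa:=\Big\lfloor\frac\eta s\Big\rfloor_2,\qquad t_0:=\frac{m\eta}{s}. \tag{3}$$
These are all at least inverse polynomial. From now on, Assumptions 1 and 2 are in force and $t$ is any number in $(0,t_0]$.

## 3 Statistical Queries from Risk-Preserving Mutations

This section defines the representation class and shows how selection answers a query.

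For a Boolean circuit $b:\mathcal X\to\{-1,1\}$ and a power of two $\sigma\le1/4$, the *plain hypothesis* $h_{b,\sigma}$ has output law
$$h_{b,\sigma}(x)\sim(1-3\sigma^2)\,[(1-\sigma)b(x)]+\sigma^2\big([-1]+[0]+[1]\big).$$
We call $(1-\sigma)b(x)$ the *main output*. If $b$ has error $\theta$, the risk of $h_{b,\sigma}$ is
$$\Lambda_\sigma(\theta):=(1-3\sigma^2)\big((1-\theta)\ell(\sigma)+\theta\,\ell(2-\sigma)\big)+\sigma^2(2+m). \tag{4}$$

For $\eta'\in(0,1/2]$ and $y\in\{-1,1\}$, define the signed measure
$$v_y:=[y\eta']-\alpha_0[0]-\alpha_+[y]-\alpha_-[-y],$$
where
$$\alpha_0:=\frac{2-\ell(1-\eta')-\ell(1+\eta')}{2(1-m)},\qquad \alpha_\pm:=\frac{\ell(1\pm\eta')-m\alpha_0}{2}.$$
For the quadratic loss $\ell(u)=u^2/2$, these are $\alpha_0=1-\eta'^2$ and $\alpha_\pm=(\eta'^2\pm\eta')/2$.

The class $R$ consists of all tuples $(b,\sigma,\chi,\eta',\kappa',w)$. Here $b$ and $\sigma$ are as above, $\chi$ is a query, and $\eta'\le1/2$ and $\kappa'\le\sigma^2/(4K)$ are powers of two. The *memory* $w$ is an arbitrary string. The output law of the tuple at $x$ is
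$$\operatorname{Law}\big(h_{b,\sigma}(x)\big)+\kappa'\big(\chi(x,1)\,v_1+\chi(x,-1)\,v_{-1}\big). \tag{5}$$
The class $R$ does not depend on $\varepsilon$. When $(\eta',\kappa')$ are the values $(\eta,\kappa)$ in (3), we abbreviate the tuple to $(b,\sigma,\chi,w)$.

For the quadratic loss, all probabilities in (5) are dyadic. In general they are polynomial-time computable reals, so (5) can be sampled exactly in expected polynomial time.

**Lemma 4 (Risk Preservation).** *We have $\|v_y-[y\eta']+[0]\|\le K\eta'$ and $\|v_y\|\le K$. The measure (5) is a probability distribution. It gives mass $1-3\sigma^2$ to the main output and at least $\sigma^2/2$ to each of $-1,0,1$. For every $f$ and $D$, its risk is $\Lambda_\sigma(\theta)$, where $\theta$ is the error of $b$.*

Thus only $b$ and $\sigma$ affect the risk. The next lemma ensures that mutations which do not increase the risk are selected often enough.

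**Lemma 5 (Mobility).** *Let $r,c\in R$ be distinct. If $L(c)\le L(r)$ and $c$ has parameter $\sigma\ge\sigma_*$, then $c$ beats $r$ with probability at least $\beta$.*

Our main tool says that the *difference* between two such probabilities measures the value of a query.

**Proposition 6 (Selection Answers Queries).** *Fix $f$, $D$, $b$ and $\sigma\ge\sigma_*$. There is a number $A\ge\kappa\beta/2$ such that the following holds for all queries $\chi,\chi'$ and all memories $w$ and $w_\pm\ne w$. Let $a_+$ and $a_-$ be the probabilities that $(b,\sigma,\chi,w_+)$ and $(b,\sigma,0,w_-)$, respectively, beat $(b,\sigma,\chi',w)$. Then*
$$\Big|\frac{a_+-a_-}{a_++a_-}-A\bar\chi\Big|\le\frac{A\tau}{16}. \tag{6}$$

Suppose we propose the two mutants with equal probability until one beats the parent, and record $+1$ or $-1$ according to which one does. The ratio in (6) is the mean of the recorded sign. The factor $A$ is unknown, but it is the same for all queries, so the constant query $\chi\equiv1$ calibrates it. The three results above are proved in Appendix B.

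## 4 Monotone Evolution from an SQ Learner

It is convenient to work with one mutant at a time. A *proposal rule* $\Pi$ is a randomized polynomial-time map from $R$ to $R$, which may use $\varepsilon$. It defines a *chain*: in each round, draw $c\sim\Pi(r)$, and move to $c$ if $c\neq r$ and $c$ beats $r$.

**Lemma 7 (From Chains to Evolution).** *Let $G\ge8/\varepsilon$ be a power of two, and put $p=16G/\varepsilon$ and $g=16G^2/\varepsilon$. For every proposal rule, there is a mutator whose run can be coupled with the chain so that the following holds with probability at least $1-\varepsilon/2$. The $g$ generations carry out between $G$ and $3G$ consecutive rounds of the chain, starting from the first, and otherwise leave the representation unchanged.*

Our proposal rule uses the parameters
$$\rho:=\frac{\varepsilon\beta}{64},\qquad I:=\frac{64}{\varepsilon\rho\beta},\qquad G:=HN,\qquad \rho':=\frac{2^{10}}{G\varepsilon^2}.$$
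Here $H$ and then $N$ are the least powers of two satisfying
$$H\ge\frac{128(I+1)(Q+4)}{\varepsilon\beta},\qquad 8H\exp\Big(-\frac{N\kappa^2\beta^2\tau^2}{2048}\Big)\le\frac{\varepsilon}{32}. \tag{7}$$
Both are polynomially bounded, and $\rho'\le1$.

**The memory.** A *well-formed* memory consists of a coin string for $\mathsf B$ and a list of at most $(Q+3)N$ signs. It is *full* if the list has exactly that length. A *fresh* memory has uniformly random coins and an empty list.

The signs are split into blocks of length $N$, numbered $0,\dots,Q+2$. Each block has a query:

- Block $0$ has the constant query $1$.
- Block $j\in\{1,\dots,Q\}$ has the $j$-th query of $\mathsf B$, given its coins and the answers of blocks $1,\dots,j-1$.
- Blocks $Q+1$ and $Q+2$ have the queries $\mathbb I\{b(x)\ne y\}$ and $\mathbb I\{b'(x)\ne y\}$, where $b'$ is the output of $\mathsf B$.

The *answer* of block $j\ge1$ is its average divided by the average of block $0$, clipped to $[0,1]$. If the denominator vanishes, the answer is $0$. If $w$ is not full, $\chi_w$ denotes the query of its first incomplete block.

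For a full memory, let $\hat\theta$ and $\hat\theta'$ be the last two answers. Compute $\Lambda_\sigma(\hat\theta)$ and $\Lambda_{\sigma_*}(\hat\theta')$ to within $\varepsilon/16$, and call the results $\widehat L$ and $\widehat L'$. The memory *certifies* $b'$ if
$$\widehat L\ge 3\varepsilon/4\qquad\text{and}\qquad\widehat L'\le3\varepsilon/8. \tag{8}$$

---

**Algorithm 1: A Monotone Proposal Rule**

**Require:** A representation $r\in R$ with circuit $b$, parameter $\sigma$ and memory $w$.

1. **If** $\sigma<\sigma_*$: with probability $\rho'$ propose the *warm-up* $(b,\sigma_*,0,\text{fresh})$. Otherwise propose $r$.
2. **Else if** $w$ is well-formed and not full: propose $(b,\sigma,\chi_w,w\circ(+1))$ or $(b,\sigma,0,w\circ(-1))$, with probability $1/2$ each.
3. **Else if** $w$ is full and certifies $b'$: with probability $\rho$ propose the *switch* $(b',\sigma_*,0,\text{fresh})$. Otherwise propose $(b,\sigma,0,\text{fresh})$.
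4. **Else** propose $(b,\sigma,0,\text{fresh})$.

---

Here $\circ$ appends a sign. By Lemma 4, only warm-ups and switches can change the risk. Line 1 is needed because $R$ contains representations with arbitrarily small $\sigma$. For these we cannot certify anything by queries, so we use the following lemma.

**Lemma 8 (Warm-Up).** *Let $r\in R$ have $\sigma<\sigma_*$ and a circuit $b$ of error $\theta$. Let $c$ be a warm-up proposal at $r$. Then*
$$\theta/4\le\mathbf P[c\text{ beats }r]\le s(\theta+6\sigma_*^2).$$
*Moreover, $L(c)\le L(r)$ whenever $\theta\ge\theta_*$.*

By (2), a harmful warm-up is far less likely to win than a needed one. The rate $\rho'$ is chosen so that, over the whole run, a needed warm-up occurs and a harmful one does not. We can now state the main result, which is proved in Appendix C.

**Theorem 9 (Monotone Evolvability).** *Let $\mathcal C$ be efficiently SQ learnable over $\mathcal D$, and suppose that Assumptions 1 and 2 hold. Then $\mathcal C$ is monotonically evolvable over $\mathcal D$.*

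*Specifically, apply Lemma 7 to Algorithm 1. For every $t\in(0,t_0]$, $f\in\mathcal C$, $D\in\mathcal D$ and $r_0\in R$, with probability at least $1-\varepsilon$ the run satisfies (1), and its risk changes in at most two generations.*

Since $s=1$ is always allowed, the first conclusion holds for every loss satisfying Assumption 1. The mutator knows nothing about $D$. Thus, even for a single distribution, we need no procedure for sampling from it.

Halfspaces over $\{0,1\}^n$ are efficiently SQ learnable over all distributions [13]. Hence, for example, Theorem 9 applies distribution-independently to decision lists and to polynomial threshold functions of any constant degree, with no margin condition.

**Remark 10 (Changing Environments).** The theorem holds from every $r_0\in R$. If $(f,D)$ is replaced by another admissible pair at any moment, even in the middle of a simulated query, the next $g$ generations satisfy the same guarantee for the new pair.

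**Remark 11 (Shared Examples).** In [6], the parent and its mutants are evaluated on the same sample. For $s=1$, Theorem 9 also holds under this convention. The proofs of Lemmas 5, 7 and 8 are unchanged. In the proof of Proposition 6, condition on the shared example. The quantity $J$ there equals $\sigma^2$ for every example, so (10) and (11) follow by averaging.

## 5 Discussion and Future Work

Under the losses considered here, everything that the SQ simulation of [3] evolves can also be evolved monotonically, in polynomial time and without knowledge of the distribution. Progress does not require a sequence of small improvements, because all of the learning can take place at exactly constant risk.

The theorem has a definite scope. It uses randomized real-valued hypotheses and selection that responds to sampling noise. It makes no claim about deterministic hypotheses, or about selection based on exact risks. The linear loss is not covered. The algorithm is also not *strictly* monotone in the sense of [6], which asks for a gain in every generation.

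We have not optimized the polynomials, and their degrees are large. It would be useful to know how few generations per query suffice. It would also be interesting to extend Proposition 6 to selection rules in which survival depends smoothly on empirical fitness, as it does in population genetics.

## Appendix A: Technical Results

**Lemma 12.** *The loss $\ell$ is nondecreasing and $m<1$. Moreover:*

1. *$\ell(u)\le mu$ for $0\le u\le1$;*
2. *$\ell(u')-\ell(u)\ge m(u'-u)$ for $1\le u\le u'\le2$;*
3. *$|\ell(1\pm u)-m|\le4u$ for $0\le u\le1/2$.*

**Proof.** Convexity and $\ell(0)=0$ imply that $\ell(u)/u$ is nondecreasing. This gives monotonicity and item 1. It also gives $\ell(u')-\ell(u)\ge(u'-u)\ell(u)/u$, which proves item 2. Slopes on $[0,3/2]$ are at most the slope of the chord over $[3/2,2]$, which is at most $4$. This proves item 3.

Finally, convexity gives $m\le1$. Equality would force $\ell(u)=u$ on $[0,2]$, contradicting $\ell(u)\le c_1u^{1+c_2}$. ∎

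**Lemma 13 (An Isolated Atom).** *Let $\sigma\ge\sigma_*$. Let $U_1',\dots,U_s',U_2,\dots,U_s$ be the losses of $h_{b,\sigma}$ on independent examples, and put*
$$T:=\sum_{i=1}^sU_i'-\sum_{i=2}^sU_i-m.$$
*Then $\mathbf P[T=0]\ge\beta$, and $|T|\ge\Gamma$ whenever $T\ne0$.*

**Proof.** Each loss lies in $\{0,\ell(\sigma),m,\ell(2-\sigma),2\}$, so a sum of $s-1$ losses takes at most $s^5$ values. By Cauchy–Schwarz, two independent such sums coincide with probability at least $s^{-5}$. Independently, $U_1'=m$ with probability at least $\sigma^2$. Hence $\mathbf P[T=0]\ge\sigma_*^2s^{-5}\ge\beta$.

If $s=1$, the second claim follows from $\ell(\sigma)\le m/4$ and $\ell(2-\sigma)\ge7m/4$, which hold by Lemma 12. Otherwise, note that $0,\sigma,1,2-\sigma,2$ are integer multiples of $\sigma_*$ and that $1/\sigma_*$ is an integer. Every loss value, and therefore $T$, is then an integer multiple of $\sigma_*^d/q_0=\Gamma$. ∎

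**Proof of Lemma 7.** Let $\omega:=2G/(gp)$. With probability $\omega$ the mutator outputs a draw from $\Pi(r)$, and we call that pool entry *active*. Otherwise it outputs $r$.

The number of active entries in $g$ generations is binomial with mean $2G$. By Chebyshev's inequality, it lies in $[G,3G]$ except with probability $2/G\le\varepsilon/4$. The probability that some pool has two active entries is at most $gp^2\omega^2/2=\varepsilon/8$.

Consider a pool with at most one active entry. It contains at least $p-1$ copies of $r$. These are neutral, because $r$ is evaluated only once, so the run does not fail. If the active entry beats $r$, it is the only beneficial entry and is selected. Otherwise $r$ is selected, except with probability at most $1/p$. The expected number of these exceptions is at most $2G/p=\varepsilon/8$.

Couple the proposal and evaluations of the $j$-th active entry with those of the $j$-th round of the chain. Outside the three events above, the two processes agree. ∎

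## Appendix B: Proofs for the Risk-Preserving Mutations

**Proof of Lemma 4.** The definitions give
$$\alpha_0+\alpha_++\alpha_-=(1-m)\alpha_0+\tfrac12\big(\ell(1-\eta')+\ell(1+\eta')\big)=1,$$
so $v_y$ has total mass zero. Its integrals against the losses for the two labels are
$$\int\ell(|y-a|)\,v_y(da)=\ell(1-\eta')-m\alpha_0-2\alpha_-=0,$$
$$\int\ell(|{-y}-a|)\,v_y(da)=\ell(1+\eta')-m\alpha_0-2\alpha_+=0.$$
Hence (5) has the same expected loss as $h_{b,\sigma}$ at every labeled example.

By Lemma 12, each of $|\alpha_0-1|$, $|\alpha_+|$ and $|\alpha_-|$ is at most $4\eta'/(1-m)$. This gives $\|v_y-[y\eta']+[0]\|\le K\eta'$ and $\|v_y\|\le2+K/2\le K$.

The perturbation in (5) therefore has norm at most $2K\kappa'\le\sigma^2/2$. It is negative only on $\{-1,0,1\}$, where each point has plain mass $\sigma^2$. It vanishes at the main output, because $\eta'<1-\sigma<1$. The remaining claims follow. ∎

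**Proof of Lemma 5.** Let $Y:=S(r)-S(c)$. Then $\mathbf E[Y]\ge0$ and $|Y|\le2s$.

Condition on everything except the coins of $c$ on its first example. The outputs $1$ and $-1$ each have probability at least $\sigma_*^2/2$, and they give values of $Y$ that differ by $2$. Thus $\mathbf P[|Y|\ge1]\ge\sigma_*^2/2$. It follows that
$$\frac{\sigma_*^2}{4}\le\frac{\mathbf E|Y|}{2}\le\mathbf E[\max(Y,0)]\le st+2s\,\mathbf P[Y\ge st].$$
By (3), $st\le\eta\le\sigma_*^2/8$. Therefore $\mathbf P[Y\ge st]\ge\sigma_*^2/(16s)\ge\beta$. ∎

**Proof of Proposition 6.** Let $T$ be as in Lemma 13, and put $J:=\mathbf P[T=0]\ge\beta$. Define
$$W(u):=\mathbf P[T\ge st+u-m].$$
This is the probability that a mutant wins when its first loss equals $u$ and the other $2s-1$ losses come from the plain hypothesis.

*Step 1: changing one output.* We have $0<st\le m\eta$ and $\eta\le\Gamma/8$. By Lemma 12, the threshold $st+u-m$ lies in $(0,\Gamma)$ for $u=m$ and for $u=\ell(1+\eta)$. It lies in $(-\Gamma,0]$ for $u=\ell(1-\eta)$. Lemma 13 therefore gives
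$$W(\ell(1+\eta))=W(m)=\mathbf P[T>0],\qquad W(\ell(1-\eta))=\mathbf P[T>0]+J.$$
Combining this with $0\le W\le1$ and Lemma 4, we obtain, for all $y,y'\in\{-1,1\}$,
$$\Big|\int W\big(\ell(|y'-a|)\big)\,v_y(da)-J\,\mathbb I\{y=y'\}\Big|\le K\eta. \tag{9}$$

*Step 2: changing all $s$ outputs.* Let $\nu_\chi$ be the law of a single loss of $(b,\sigma,\chi,w)$. By (5), $\nu_\chi=\nu_0+\kappa\xi_\chi$, where $\|\xi_\chi\|\le2K$. Apply (9) with $y'=f(x)$, multiply by $\chi(x,y)$, sum over $y$ and average over $x$. This gives
$$\Big|\int W\,d\xi_\chi-J\bar\chi\Big|\le2K\eta.$$

Let $\mathcal E\subseteq\mathbb R^{2s}$ be the set on which the first $s$ coordinates sum to at most the sum of the last $s$ minus $st$. Telescoping yields
$$a_+-a_-=\sum_{i=1}^s\Big(\nu_\chi^{\otimes(i-1)}\otimes\kappa\xi_\chi\otimes\nu_0^{\otimes(s-i)}\otimes\nu_{\chi'}^{\otimes s}\Big)(\mathcal E).$$
In each term, replace the factors $\nu_\chi$ and $\nu_{\chi'}$ by $\nu_0$, one at a time. There are fewer than $2s$ replacements, and each changes the term by at most $(2K\kappa)^2$. The resulting term is $\kappa\int W\,d\xi_\chi$. Since $s\kappa\le\eta$, we conclude that
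$$|a_+-a_--s\kappa J\bar\chi|\le(8K^2+2K)\,s\kappa\eta\le9K^2s\kappa\eta. \tag{10}$$
Let $a_0:=\nu_0^{\otimes2s}(\mathcal E)$. Replacing factors in the same way gives
$$|a_\pm-a_0|\le2s\cdot2K\kappa\le4K\eta. \tag{11}$$

*Step 3: the ratio.* By Lemma 5, $\beta\le a_0\le1$. Put $A:=s\kappa J/(2a_0)\ge\kappa\beta/2$. This does not depend on the queries or the memories. By (10) and (11),
$$\frac{a_+-a_-}{a_++a_-}=A\,\frac{\bar\chi+e}{1+e'},\qquad |e|\le\frac{9K^2\eta}{\beta}\le\frac{9\tau}{400},\qquad |e'|\le\frac{4K\eta}{\beta}\le\frac{\tau}{100}.$$
The last fraction differs from $\bar\chi\in[0,1]$ by at most $(|e|+|e'|)/(1-|e'|)\le\tau/16$. ∎

## Appendix C: Proofs of Monotonicity and Convergence

### C.1 Intermediate Results

By (4), $\Lambda_\sigma$ is affine with slope in $[0,2]$, and
$$\big|\Lambda_\sigma(\theta)-(1-\theta)\ell(\sigma)-\theta\,\ell(2-\sigma)\big|\le6\sigma^2. \tag{12}$$
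In particular, since $\sigma_*\le\varepsilon/32$,
$$\Lambda_\sigma(\theta)\le2\theta+\varepsilon/16\qquad\text{for all }\sigma\le\sigma_*. \tag{13}$$

**Proof of Lemma 8.** Both $\sigma$ and $\sigma_*$ are powers of two, so $\sigma\le\sigma_*/2$. By Lemma 12,
$$\ell(2-\sigma)-\ell(2-\sigma_*)\ge m\sigma_*/2.$$
Together with (12), this gives
$$L(r)-L(c)\ge\theta m\sigma_*/2-\ell(\sigma_*)-12\sigma_*^2,$$
which is nonnegative when $\theta\ge\theta_*$.

Let $k_r$ and $k_c$ count the mistakes of $b$ on the samples used for $r$ and $c$. Let $\mathcal M$ be the event that all $2s$ outputs are main outputs. This event is independent of the examples and has probability at least $1-6s\sigma_*^2\ge1/2$.

On $\mathcal M\cap\{k_r=0\}$ we have $S(r)=s\ell(\sigma)\le s\ell(\sigma_*)\le S(c)$, so $c$ does not win. Since $\mathbf P[k_r>0]\le s\theta$, the upper bound follows.

For the lower bound, note that (2) implies $s\ell(\sigma_*)\le m\sigma_*/4$. Hence, on $\mathcal M\cap\{k_r\ge\max(k_c,1)\}$,
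$$S(r)-S(c)\ge k_r\big(\ell(2-\sigma)-\ell(2-\sigma_*)\big)-s\ell(\sigma_*)\ge m\sigma_*/4\ge st.$$
The events $\{k_r\ge\max(k_c,1)\}$ and $\{k_c\ge\max(k_r,1)\}$ are equally likely, and their union has probability at least $\theta$. So $c$ wins with probability at least $\frac12\cdot\frac\theta2$. ∎

Call a representation *warm* if $\sigma\ge\sigma_*$. Once the chain of Algorithm 1 is warm, it stays warm. From a warm state, the proposal is risk-preserving with probability at least $1/2$. By Lemma 5, each round therefore produces a move with probability at least $\beta/2$.

An *episode* begins when an accepted proposal writes a fresh memory, and ends with the next such move. If $r_0$ is warm, we call the period up to and including the first such move the *initial segment*. Every episode, and the initial segment, contains at most $(Q+4)N$ moves.

During an episode, $b$ and $\sigma$ are fixed until the last move. Let $A$ be the corresponding number from Proposition 6. A block of the episode, with query $\chi$, is *good* if its average is within $A\tau/8$ of $A\bar\chi$.

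**Lemma 14 (Episodes).**

1. *Given the past, each block of an episode is good except with probability at most $\varepsilon/(128H)$.*
2. *If all blocks of an episode are good, then all its answers are accurate to within $\tau$. If it also ends with a switch, the risk moves from at least $5\varepsilon/8$ to at most $\varepsilon/2$.*
3. *Given the past, an episode that starts with risk at least $\varepsilon$ ends with risk at most $\varepsilon/2$ with probability at least $\rho\beta/2$. This probability includes the episode's coin string.*

**Proof.** *Item 1.* Between two moves, the rounds are independent and identically distributed. So each recorded sign has conditional mean $(a_+-a_-)/(a_++a_-)$. Throughout an episode the parent carries the parameters $(\eta,\kappa)$ of (3). Proposition 6 therefore places this mean within $A\tau/16$ of $A\bar\chi$.

By the Azuma–Hoeffding inequality, the block average deviates from the average of the conditional means by more than $A\tau/16$ with probability at most $2\exp(-NA^2\tau^2/512)$. Now use $A\ge\kappa\beta/2$ and (7).

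*Item 2.* Before clipping, an answer equals $(\bar\chi+e)/(1+e')$ with $|e|,|e'|\le\tau/8$. It is therefore within $\tau$ of $\bar\chi$. Since $\tau\le\varepsilon/32$, the numbers $\widehat L$ and $\widehat L'$ are within $\varepsilon/8$ of the current risk and of the risk of the switch, respectively. The claim follows from (8).

*Item 3.* The probability that a proposal is accepted does not depend on its memory. Hence the episode's coin string is uniform, and the answers depend on it only through the queries asked. If inaccurate answers are replaced by exact ones, they form a valid oracle for $\mathsf B$.

The episode has $Q+3\le 4H$ blocks, so by item 1 they are all good except with probability $\varepsilon/32\le1/6$. Thus, with probability at least $2/3-1/6=1/2$, all blocks are good and $b'$ has error at most $\varepsilon/16$.

In that case, the switch has risk at most $\varepsilon/4$ by (13). Then $\widehat L\ge7\varepsilon/8$ and $\widehat L'\le3\varepsilon/8$, so $b'$ is certified. In the next round, the switch is proposed with probability $\rho$. By Lemma 5, it then wins with probability at least $\beta$. ∎

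### C.2 Proof of Theorem 9

Run the chain of Algorithm 1 from $r_0$, and let $\theta$ be the error of the circuit of $r_0$. We bound the probability of each of the following six events by $\varepsilon/32$.

**(a)** *We have $\theta<\theta_*$, and a warm-up is accepted in the first $3G$ rounds.* By Lemma 8 and (2), the probability is at most
$$3G\rho'\,s(\theta_*+6\sigma_*^2)\le3\cdot2^{-7}\varepsilon.$$

**(b)** *We have $L(r_0)\ge\varepsilon$, and the chain is not warm after $G/2$ rounds.* This requires that $r_0$ is not warm, so $\theta\ge\varepsilon/4$ by (13). By Lemma 8, the probability is at most
$$(1-\rho'\varepsilon/16)^{G/2}\le\frac{32}{G\rho'\varepsilon}=\frac{\varepsilon}{32}.$$

**(c)** *The initial segment ends with a switch.* In a state handled by Line 3, each round produces a switch with probability at most $\rho$. It produces a restart without a switch with probability at least $\beta/2$. So the switch comes first with probability at most $2\rho/\beta=\varepsilon/32$.

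**(d)** *Some block of an episode begins in the first $3G$ rounds and is not good.* A block takes at least $N$ rounds, so at most $3H+1\le4H$ blocks begin in this period. Apply Lemma 14(1) and a union bound.

**(e)** *The chain becomes warm, but does not complete $I$ episodes in the following $G/2$ rounds.* Including the initial segment, at most $(I+1)(Q+4)N$ moves are needed. By (7), the expected number of rounds they take is at most
$$2(I+1)(Q+4)N/\beta\le G\varepsilon/64.$$
Apply Markov's inequality.

**(f)** *The chain becomes warm, and each of the first $I$ episodes starts and ends with risk at least $\varepsilon$.* By Lemma 14(3), the probability is at most
$$(1-\rho\beta/2)^I\le\frac{2}{I\rho\beta}=\frac{\varepsilon}{32}.$$

With probability at least $1-\varepsilon/2$, none of these events occurs. We assume this from now on.

**Monotonicity.** Consider the first $3G$ rounds. By Lemma 4, only warm-ups and switches can change the risk. There is at most one warm-up. If it occurs, then $\theta\ge\theta_*$ by (a), so by Lemma 8 it does not increase the risk.

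By (c) and (d), every switch ends an episode whose blocks are all good. By Lemma 14(2), it takes the risk from at least $5\varepsilon/8$ to at most $\varepsilon/2$. In particular, there cannot be a second switch. Hence the risk never increases, and it changes at most twice.

**Convergence.** If $L(r_0)<\varepsilon$, monotonicity keeps the risk below $\varepsilon$. Otherwise, by (b) and (e), the first $I$ episodes are complete by round $G$. By (f), the risk has dropped below $\varepsilon$ by then. In both cases, it is below $\varepsilon$ from round $G$ to round $3G$.

Lemma 7 transfers these conclusions to the evolution algorithm, with an additional failure probability of $\varepsilon/2$.

**Efficiency.** The parameters $p,g,s,1/t_0$ are polynomially bounded. The mutator only has to average the blocks, replay $\mathsf B$ and check (8), so it runs in polynomial time. Every circuit in a representation is inherited from $r_0$, produced by $\mathsf B$, constant, or the error query of one of these. Representations therefore have size polynomial in $n$, $1/\varepsilon$ and the size of $r_0$ throughout the run. ∎
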